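# When do average answers identify a finite population of additive value functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching query asks a decision-maker how much money compensates a change on other criteria. We put such queries to a finite population with additive value functions and observe only the exact average of the answers. For analytic marginals with positive derivatives, we characterize the decision-makers whose share of the population can escape identification: the inverse of their marginal value of money must be an exponential polynomial with only real or purely imaginary exponents, and this suffices. We also treat a known number of piecewise linear models in general position, with known breaking points, at least one of them inside the money scale. Finitely many averages then recover every model.

## 1 Introduction

In the additive value model, an alternative $(x,y)$ has value $u(x)+v(y)$, where $u(x)=\sum_{i<n}u_i(x_i)$. We single out the last criterion $y$ and call it money. The model is commonly elicited with matching queries $(x,y)\sim(x',?)$, in which the decision-maker (DM) supplies the amount that makes the two alternatives indifferent. Auriau, Belahcène, Malherbe, Mousseau and Pirlot [1] address each query to two DMs with piecewise linear marginals (UTA models). They give a procedure that untangles the two models although the answers carry no names.

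If removing the names does not protect the respondents, the obvious next step is to release only the average answer. We ask whom this protects. Each query now returns one number, whatever the size of the population.

**Example 1.** We borrow the electric cars of [1]. A car is described by its range $x$ and by the money $y$ left after buying it. A survey platform asks a panel what would compensate a loss of range, and publishes the average. If every member has $v(y)=y$, the panel answers like one DM holding the average of the functions $u$, and the individuals are lost.

This example turns out to be exceptional. Call a DM *analytic* if her marginals are real analytic with positive derivatives. Say that she *can hide* if two finite populations of analytic DMs contain her value function in different proportions, yet give the same reply to every query.

**Theorem 1.** *An analytic DM can hide if and only if*
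$$v^{-1}(t)=\sum_{\omega}P_\omega(t)\,e^{\omega t}$$
*for finitely many polynomials $P_\omega$ and exponents $\omega$, each of which is real or purely imaginary.*

Thus a DM with $v(y)=\log y$ or $\sqrt y$ can hide, while a DM with $v(y)=y^{0.49}$ or $-e^{-y}$ cannot, however large the finite population. On suitable intervals, $v^{-1}(t)=e^t+\cos t$ allows hiding and $v^{-1}(t)=e^t\cos t$ does not. If no member of a population can hide, the averages determine its value functions and their proportions among all finite analytic populations.

For UTA models, identification takes finitely many queries. Let $D$ be the total number of linear pieces over all criteria.

**Theorem 2.** *Consider a known number $m$ of UTA models with known common breaking points and at least two pieces on the money scale. Assume general position (Section 3).*

1. *Finitely many average answers to two-criteria queries identify all $m$ models.*
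2. *If the money marginals are concave, $(D-2)\,(3m+O(\log mR))$ queries suffice. Here $R\ge2$ bounds the ratio of a DM's value increments on any two pieces, and need not be known.*
3. *Every deterministic procedure needs at least $m(D-1)$ queries in the worst case, even if the slopes are known to lie in a given open box.*

The proofs use three building blocks:

- *Play patterns* make the answers cross a breaking point, so that each DM leaves a kink in the average.
- *Hiding patterns* are explicit identities that cancel one real or imaginary exponent.
- *Transcendence arguments* show that no other exponent can be cancelled.

Section 2 reviews related work and Section 3 sets the notation. Sections 4 and 5 prove Theorem 2. Sections 6 and 7 prove the two directions of Theorem 1, with three lemmas proved in the appendices.

## 2 Background and Related Work

The theory of additive value functions is developed in [2], and UTA models come from [3]. The identification problem with anonymous answers is due to [1], which lists larger populations and more general marginals as open directions. We move in both directions and observe less. Theorem 2 does require kinks and general position, so it does not contain the result of [1].

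Economists have long studied what aggregate behavior retains of individuals. Example 1 is in the spirit of Gorman's aggregation theorem [4]. Sandomirskiy and Ushchev [5] study when market demand identifies a distribution of homothetic preferences. Fox and Gandhi [6] identify mixtures of utility functions from the distribution of choices.

An identity $\sum_k h_k(U_k)=0$ between functions of given functions $U_k$ is called an abelian relation. By a classical bound of Bol, such relations form a finite-dimensional space (see [7]). Marín, Pereira and Pirio [8] derive exponential polynomials from this bound when the level sets of the $U_k$ have a continuous symmetry.

The closest work to Theorem 1 concerns the uniqueness of shallow Kolmogorov–Arnold networks [9, 10], of which the average answer is an instance. In [10], the same bound is used to match nodes whose outer function is not an exponential polynomial. Lemma 3 below is a version of that step, and we claim no novelty for it. What Theorem 1 adds is the exact boundary *within* the exponential polynomials, for populations of unrestricted finite size. This depends on two features of matching queries: the outer function is the inverse of an inner one, and $u$ enters through $u(x)-u(x')$. Our tools are theorems of Ax [11] and Rosenlicht [12].

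Reading parameters from kinks is familiar from the extraction of ReLU networks [13]. Our search in the concave case adapts the probing of convex polygons by Cole and Yap [14].

## 3 Problem setting

There are $n\ge2$ criteria, whose scales are nondegenerate compact intervals. Marginals are continuous and strictly increasing. Analytic marginals are assumed analytic on a neighborhood of their scale. A *type* is a value function up to positive affine transformations, and a *population* is a finite list of DMs.

Write $g=v^{-1}$, and $\Delta w=w(x)-w(x')$ for any function $w$. A DM's answer to $(x,y)\sim(x',?)$ is
$$g\big(v(y)+\Delta u\big),\tag{1}$$
provided the argument lies in the range of $v$. The *reply* of a population is the average of its answers, or "None" if some member has no answer. The vectors $x$ and $x'$ may differ in any number of coordinates. In a *two-criteria query* they differ in just one.

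An *exponential polynomial* is a finite sum $\sum_\omega P_\omega(t)e^{\omega t}$ with distinct complex *exponents* $\omega$ and nonzero polynomials $P_\omega$. This representation is unique, and the exponents of a real function are closed under conjugation. An exponent is *oblique* if it is neither real nor purely imaginary. Rescaling a value function multiplies the exponents of $g$ by a positive number, so the condition in Theorem 1 depends only on the type.

For UTA models, the money scale has breaking points $y_0<\dots<y_L$, with $L\ge2$. DM $k$ has slope $\gamma^k_\ell$ on $[y_{\ell-1},y_\ell]$, and slope $\gamma^k_I$ on a piece $I$ of another criterion. The population is in *general position* if:

- $\gamma^k_\ell\ne\gamma^k_{\ell+1}$ for all $k$ and $1\le\ell<L$;
- for any two distinct pieces, on the same or on different criteria, the ratio of their slopes takes $m$ distinct values over the DMs.

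## 4 Play Patterns

Fix a piece $I=[a,a+|I|]$ of a criterion $i<n$, and an interior breaking point $y_\ell$. Put
$$r_k=\gamma^k_I/\gamma^k_\ell,\qquad r'_k=\gamma^k_I/\gamma^k_{\ell+1}.$$
A *scan* of $(I,\ell)$ recovers the unlabeled pairs $(r_k,r'_k)$.

### 4.1 Obtaining one kink per decision-maker

Let $H=y_\ell-y_{\ell-1}$ and $H'=y_{\ell+1}-y_\ell$. For $0<\delta\le|I|$ and $0\le h\le H$, consider the two-criteria query
$$(a+\delta,\;y_\ell-h)\sim(a,\;?).$$
Each DM demands a positive compensation, namely her answer minus $y_\ell-h$. The reply gives the sum $T(h)$ of these compensations.

**Play Pattern 1 (calibration).** Start with $\delta=|I|$. Halve $\delta$ until $T(H)<H$ and $T(0)<H'$, counting "None" as a failure.

The test succeeds once $\delta<|I|/(mR)$. It therefore costs $O(\log mR)$ queries and ends with $\delta\ge|I|/(2mR)$. Since compensations are positive, success implies $r_k\delta<H$ and $r'_k\delta<H'$ for every $k$.

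DM $k$ now demands $r_k\delta$ if $h\ge r_k\delta$. Otherwise her answer crosses $y_\ell$, and she demands $h+(r'_k/r_k)(r_k\delta-h)$. Hence one query evaluates
$$\varphi(h):=T(h)-T(H)=\sum_{k=1}^m c_k\,(b_k-h)_+,\qquad b_k=r_k\delta,\quad c_k=\frac{r'_k}{r_k}-1.\tag{2}$$
General position makes the $b_k$ distinct and the $c_k$ nonzero. Moreover $H/(2mR^2)\le b_k<H$.

**Example 2.** (Ex. 1 cont.) Suppose a panel of three gives $T(h)=7+(1-h)_++\frac12(2-h)_++2(4-h)_+$, in k€. Below $y_\ell$, its members value the lost range at 1, 2 and 4 k€. Above $y_\ell$, the same members value it at 2, 3 and 12 k€.

### 4.2 Locating the kinks

**Lemma 1.** *A scan takes finitely many queries. If the money marginals are concave, it takes at most $3m+O(\log mR)$.*

*Proof.* We must recover the terms of (2). Evaluate $\varphi$ on grids of mesh $\eta=H/2,H/4,\dots$. A nonzero second difference at a grid point $z$ certifies a kink in $(z-\eta,z+\eta)$. Stop when there are $m$ such points, at least $3\eta$ apart and at least $2\eta$ from both ends. This happens for all small $\eta$. Each window then contains exactly one kink, and there are no others. The grid cells on either side of a window give the two lines meeting at its kink, hence $b_k$ and $c_k$.

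With concave money marginals, all $c_k$ are positive and the following pattern is faster. Let $\psi$ be $\varphi$ minus the terms already found. Call an evaluated point *active* if $\psi$ is positive there, that is, if it lies below the largest remaining $b_k$. Initially $0$ and $H$ have been evaluated.

**Play Pattern 2 (peeling).** Repeat until $m$ terms are found:

- If $0$ is the only active point, evaluate at half the smallest positive evaluated point.
- Otherwise take the two largest active points $h_1<h_2$. Evaluate at the zero $h_3$ of the line through $(h_1,\psi(h_1))$ and $(h_2,\psi(h_2))$. If $\psi(h_3)=0$, record the term $c\,(h_3-h)_+$, where $-c$ is the slope of the line.

The function $\psi$ is convex, and strictly decreasing where positive. So $h_3$ exceeds $h_2$ and is at most the largest remaining $b_k$. If $\psi(h_3)=0$, convexity forces $\psi$ to be affine on $[h_1,h_3]$, and the recorded term is correct. There are $m$ such successes.

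A failure creates a new largest active point $h_3$. The $b_k$ cut $[0,\max b_k)$ into $m$ half-open intervals. If the one containing $h_3$ already held two evaluated points, it would contain $h_1$ and $h_2$, and we would have $\psi(h_3)=0$. So there are at most $2m$ failures. Finally, there are at most $1+\log_2(H/\min b_k)=O(\log mR)$ halving steps. ∎

## 5 General Elicitation Procedure

We now prove Theorem 2. Normalize each model by $\gamma^k_1=1$.

### 5.1 Elicitation of the criteria other than money

Scan $(I,1)$ for each of the $D-L$ pieces $I$ outside the money scale. The quotient $r'_k/r_k=1/\gamma^k_2$ does not depend on $I$ and differs from one DM to another. It therefore tells which pairs, in different scans, belong to the same DM. We obtain $\gamma^k_2$ and all the slopes $\gamma^k_I=r_k$.

### 5.2 Elicitation of money

Fix one piece $I$, and scan $(I,\ell)$ for $\ell=2,\dots,L-1$ in turn. At each step the numbers $r_k$ are already known and distinct. They attribute each pair to its DM, which gives $\gamma^k_{\ell+1}=\gamma^k_I/r'_k$.

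All models are known after $D-2$ scans, so Lemma 1 gives statements 1 and 2.

### 5.3 Lower bound

The normalized slopes range over a set of dimension $m(D-1)$. The reply to a fixed query is a semialgebraic function of them, once "None" is encoded by a number outside the scale. On a semialgebraic set of dimension $d$, such a function has a fiber of dimension at least $d-1$. An adversary who always chooses such a fiber leaves infinitely many populations after fewer than $m(D-1)$ queries. This proves statement 3. ∎

## 6 Hiding Patterns

A *hiding pattern* is a finite family of integers $c_s$ and analytic functions $w_s$ of $x_1$ such that:

- $\sum_sc_s=0$;
- $w_0=0$ and $c_0\ne0$;
- every other $w_s$ has positive derivative.

Its transform is $\Phi(\zeta)=\sum_sc_se^{\zeta\Delta w_s}$. The pattern *cancels* $\omega$ if $\Phi(\omega)=0$ for all $x,x'$.

### 6.1 Cancelling one exponent

**Lemma 2.** *Every real or purely imaginary $\omega$ is cancelled by a hiding pattern.*

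*Proof.* Write $x$ for $x_1$. We may assume $x\neq x'$, since $\sum c_s=0$ handles the other case. Every pattern cancels $0$, so it suffices to treat $\omega\ne0$.

*Real case.* Let $a$ be the bottom of the scale. For $l=1,2,3$, put $f_l(x)=\log(x-a+l)/|\omega|$ and $t_l=e^{\omega\Delta f_l}$. Exchanging $x$ and $x'$ if necessary, assume $\omega>0$. Then
$$\frac1{t_l-1}=\frac{x'-a+l}{x-x'}$$
is affine in $l$, so its second difference vanishes. Clearing denominators gives
$$t_1t_2-2t_1t_3+t_2t_3+t_1-2t_2+t_3=0.\tag{3}$$
Dividing by $t_3$ yields the coefficients $1,-2,1,1,-2,1$, attached to the functions
$$f_1+f_2-f_3,\quad f_1,\quad f_2,\quad f_1-f_3,\quad f_2-f_3,\quad 0.$$
This is a hiding pattern because $f_1'>f_2'>f_3'>0$.

*Imaginary case.* Let $(\beta_1,\beta_2,\beta_3)=(1,5,7)$, $f_l(x)=2\arctan(x/\beta_l)/|\omega|$ and $t_l=e^{\omega\Delta f_l}$. Assume likewise that $\omega=\mathrm i|\omega|$. The subtraction formula for the tangent gives
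$$\beta_l\,\frac{t_l+1}{t_l-1}=-\mathrm i\,\frac{\beta_l^2+xx'}{x-x'}.$$
Since $1,25,49$ is an arithmetic progression,
$$\frac{t_1+1}{t_1-1}-10\,\frac{t_2+1}{t_2-1}+7\,\frac{t_3+1}{t_3-1}=0.$$
Clearing denominators gives an integer polynomial in $t_1,t_2,t_3$, with constant term $-2$ and coefficient sum $0$. Each nonconstant monomial is $e^{\omega\Delta w}$, where $w$ is a sum of some of the increasing functions $f_l$. ∎

**Example 3.** (Ex. 1 cont.) A buyer with value function $\log P(x)+\log y$ answers $yP(x)/P(x')$. Consider two panels of four buyers, with the following polynomials $P$:

- $(x+1)(x+2)$, $\;(x+2)(x+3)$, $\;x+1$ and $x+3$;
- $(x+1)(x+3)$ twice and $x+2$ twice.

They have no type in common. By (3), they give the same average whenever all eight buyers can answer.

### 6.2 Sufficiency in Theorem 1

The product of two patterns is the family $(c_sc'_{s'},\,w_s+w'_{s'})$. It is a hiding pattern, and its transform is the product of the transforms.

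Let $g=\sum_\omega P_\omega(t)e^{\omega t}$ have no oblique exponent. For each $\omega$, take $1+\deg P_\omega$ copies of the pattern of Lemma 2, and multiply them all. The resulting transform vanishes at $\omega$ to order greater than $\deg P_\omega$. In other words,
$$\sum_sc_s(\Delta w_s)^je^{\omega\Delta w_s}=0\qquad(0\le j\le\deg P_\omega).$$
Expanding the $P_\omega$ shows that $\sum_sc_s\,g(t+\Delta w_s)=0$ for all $t$.

Form one population with $|c_s|+\max(c_s,0)$ copies of $u+w_s+v$ for each $s$, and another with $|c_s|+\max(-c_s,0)$ copies. They have the same size and contain the same types, so they reply "None" to the same queries. On the other queries their averages agree, by (1) with $t=v(y)+\Delta u$. The type $u+v$ occurs only for $s=0$, and its multiplicities differ by $c_0\neq0$. ∎

## 7 Identification of analytic types

### 7.1 Necessity in Theorem 1

Take two analytic populations with the same replies. Let $U_k=u_k+v_k$, for $1\le k\le N$, be the types whose proportions differ, and let $\mu_k\ne0$ be the differences.

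If $\nabla U_k$ and $\nabla U_l$ are proportional on an open set, separation of variables makes the factor constant, and analyticity gives $k=l$. We can therefore choose an interior point $(x^\circ,y^\circ)$ at which the gradients are pairwise nonproportional. Normalize $u_k(x^\circ)=v_k(y^\circ)=0$. Everyone can answer the queries near $(x^\circ,y^\circ)\sim(x^\circ,?)$, so for these queries
$$\sum_k\mu_k\,g_k\big(v_k(y)+\Delta u_k\big)=0.\tag{4}$$

**Lemma 3.** *Every $g_k$ is an exponential polynomial.*

*Proof.* Let $\mathcal A$ be the space of tuples $(h_k)$ of analytic germs at $0$ with $\sum_kh_k(U_k)=0$ near $(x^\circ,y^\circ)$. We first recall why it is finite-dimensional.

Suppose all $h_k$ vanish to order at least $s\ge N-1$. The terms of degree $s$ give $\sum_ka_k\ell_k^s=0$, where $\ell_k$ is the differential of $U_k$ at the chosen point and $a_k$ is the coefficient of $t^s$ in $h_k$. Fix $k$. For each $l\ne k$, apply a directional derivative that kills $\ell_l$ but not $\ell_k$. This yields $a_k=0$, and by induction on $s$ the tuple is zero. An element of $\mathcal A$ is thus determined by finitely many Taylor coefficients.

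Now differentiate (4) $r$ times in $x'_1$, at $x'=x^\circ$. We obtain an element of $\mathcal A$ whose $k$-th component is a linear combination of $g_k,g_k',\dots,g_k^{(r)}$ with constant coefficients. The last coefficient is $\mu_k(-\partial_1u_k(x^\circ))^r\ne0$. As $r$ varies, these elements are linearly dependent. Hence $g_k$ satisfies a nontrivial linear differential equation with constant coefficients near $0$, and by analyticity on its whole domain. ∎

Suppose now, for a contradiction, that $g=g_1$ has an oblique exponent. Put $v=v_1$, and let $C$ be the set of $k$ for which $v_k$ is a multiple of $v$. Rescale these types so that $v_k=v$. The functions $u_k$, for $k\in C$, are then distinct and nonzero. For $x,x'$ near $x^\circ$, define
$$G(t)=\sum_{k\in C}\mu_k\,g(t+\Delta u_k),\qquad \Psi(\zeta)=\sum_{k\in C}\mu_k\,e^{\zeta\Delta u_k}.$$

**Lemma 4.** *For all $x,x'$ near $x^\circ$, the function $G$ is algebraic over $\mathbb C(g)$.*

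**Lemma 5.** *There is an oblique $\omega$ such that $\Psi(\omega)=\Psi(\bar\omega)$ for all $x,x'$ near $x^\circ$.*

**Lemma 6.** *If $\omega$ is oblique, the $2|C|$ germs $e^{\omega\Delta u_k}$ and $e^{\bar\omega\Delta u_k}$, for $k\in C$, are linearly independent over $\mathbb C$.*

These are proved in Appendices B, C and D. Lemmas 5 and 6 contradict each other, so no $g_k$ has an oblique exponent. This completes the proof of Theorem 1. ∎

### 7.2 Answers on any criterion

In [1], the criterion on which the answer is given may change from one query to the next. For the usual parametric families, Theorem 1 also settles this variant.

**Corollary 1.** *Let the scales lie in $(0,\infty)$, and allow answers on any criterion. Suppose each marginal of a DM is, up to an affine transformation, a power, an exponential or the logarithm. She can hide if and only if each marginal is the logarithm or a power $1/d$ with $d$ a positive integer.*

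*Proof.* The inverses of the other marginals do not extend to entire functions. Theorem 1, applied to the criterion concerned, then rules out hiding.

Conversely, choose positive numbers $\varepsilon_i$ that are linearly independent over $\mathbb Q$. Give each marginal a list of weighted variants:

- for $\lambda z^{1/d}$ on criterion $i$, take $\lambda z^{1/d}/(1+\varepsilon_is)$ with weight $(-1)^s\binom{d+1}s$, for $0\le s\le d+1$;
- for $\lambda\log z$, take $\lambda\log(z+s)$ with weight $(-1)^s\binom2s$, for $0\le s\le2$.

The answer on this criterion to a value difference $t$ on the others is $(z^{1/d}+(1+\varepsilon_is)t/\lambda)^d$ or $(z+s)e^{t/\lambda}-s$. This is a polynomial in $s$ of degree at most $d$ or $1$, which the weights annihilate.

Take all combinations of variants, multiply their weights, and form two populations as in Section 6.2. By the choice of the $\varepsilon_i$, the original type occurs only when every $s$ is $0$. ∎

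## Conclusion

With exact answers and a finite analytic population, averaging can conceal only an explicit exceptional class of DMs. For UTA models in general position, one kink in the value of money exposes everyone. If the money marginals are concave, this costs about three queries per parameter, plus a logarithmic term per piece.

Three questions remain. When answers may be requested on every criterion, Theorem 1 gives a necessary condition for hiding, but we have a full characterization only for the families of Corollary 1. We have not described which UTA populations outside general position can be identified. Finally, our arguments assume exact averages, and it would be useful to know how much rounding or noise is needed to restore privacy.

## A Algebraic tools

We write $\operatorname{td}$ for transcendence degree over $\mathbb C$. For a finitely generated extension $M/K$ in characteristic zero, $\Omega_{M/K}$ is the $M$-vector space of Kähler differentials. Its dimension is the transcendence degree of $M$ over $K$. We use three known results.

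- **Ax [11].** If $h_1,\dots,h_s$, with $s\ge1$, are $\mathbb Q$-linearly independent complex power series in finitely many variables without constant term, then $\operatorname{td}\mathbb C(h_1,\dots,h_s,e^{h_1},\dots,e^{h_s})\ge s+1$.
- **Rosenlicht [12, Proposition 4].** Let $c_a\in K$ be $\mathbb Q$-linearly independent, $z_a\in M^\times$ and $w\in M$. If $\sum_ac_a\,dz_a/z_a+dw=0$ in $\Omega_{M/K}$, then $w$ and all the $z_a$ are algebraic over $K$.
- **Lüroth's theorem in several variables [15, Chapter 1].** A subfield of $\mathbb C(X_1,\dots,X_r)$ that contains $\mathbb C$ and has transcendence degree one is of the form $\mathbb C(f)$.

Let $\Lambda\subset\mathbb C$ be a finitely generated group containing the exponents of $g$, with basis $\lambda_1,\dots,\lambda_\rho$. For a nonzero analytic germ $w$ without constant term, put
$$\mathbb F(w)=\mathbb C(w,e^{\lambda_1w},\dots,e^{\lambda_\rho w}).$$
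By Ax's theorem, these $\rho+1$ generators are algebraically independent. The oblique exponent of $g$ has the following consequence:
$$g\text{ is transcendental over }\mathbb C(t,e^{\lambda t})\text{ for every }\lambda\in\Lambda.\tag{5}$$
Indeed, choose the basis so that $\lambda\in\mathbb Z\lambda_1$. The field $\mathbb C(t,e^{\lambda_1t})$ is algebraically closed in $\mathbb F(t)$. If $g$ were algebraic over it, all exponents of $g$ would lie in $\mathbb Z\lambda_1$. But an oblique number and its conjugate do not lie on one line through $0$.

## B Proof of Lemma 4

We work with meromorphic germs at $y^\circ$. Call a nonzero real multiple $w$ of some $v_k$ a *money germ*. By Lemma 3, $y$ is an exponential polynomial in $w$. We always take $\Lambda$ large enough to contain its exponents for each money germ in use, so that $y\in\mathbb F(w)$.

**Step 1: independent germs give independent fields.** Let $w_1,\dots,w_p$ be money germs that are linearly independent over $\mathbb R$, hence over $\mathbb C$. The $p\rho$ germs $\lambda_aw_j$ are $\mathbb Q$-linearly independent. By Ax's theorem, the compositum $M$ of the $\mathbb F(w_j)$ has transcendence degree at least $p\rho$ over $\mathbb C(y)$. Each $\mathbb F(w_j)$ has transcendence degree $\rho$ over $\mathbb C(y)$, so these fields are algebraically independent over $\mathbb C(y)$. In particular, an element lying both in one of them and in the compositum of the others is algebraic over $\mathbb C(y)$.

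**Step 2: $v$ is not in the real span of $\{v_k:k\notin C\}$.** Otherwise, a shortest expression of $v$ provides money germs with
$$w_0=w_1+\dots+w_p,\qquad w_1=v,$$
where $w_1,\dots,w_p$ are linearly independent. The definition of $C$ forces $p\ge2$. Let $M$ be as in Step 1, and let $K$ be the algebraic closure of $\mathbb C(y)$ in $M$. In $\Omega_{M/K}$, put
$$\theta_j=\Big(dw_j,\ \frac{de^{\lambda_1w_j}}{e^{\lambda_1w_j}},\ \dots,\ \frac{de^{\lambda_\rho w_j}}{e^{\lambda_\rho w_j}}\Big),\qquad\text{so that}\quad\theta_0=\theta_1+\dots+\theta_p.$$

For $0\le j\le p$, differentiate the expression of $y$ in the generators of $\mathbb F(w_j)$. This gives a relation $\nu_j\cdot\theta_j=0$ with $0\ne\nu_j\in\mathbb F(w_j)^{\rho+1}$. By Step 1, the spans of the entries of $\theta_1,\dots,\theta_p$ are in direct sum, and each has dimension $\rho$. So for $j\ge1$, the relation $\nu_j$ is unique up to a scalar.

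The direct sum also turns $\nu_0\cdot\theta_0=0$ into $\nu_0\cdot\theta_j=0$ for every $j\geq1$. Hence $\nu_1$ and $\nu_2$ are both proportional to $\nu_0$. After dividing $\nu_1$ by one of its nonzero entries, all its entries lie in $\mathbb F(w_1)\cap\mathbb F(w_2)\subset K$. We get a nontrivial relation
$$b_0\,dv+\sum_{a\ge1}b_a\,\frac{de^{\lambda_av}}{e^{\lambda_av}}=0,\qquad b_0,\dots,b_\rho\in K.$$

If $b_1=\dots=b_\rho=0$, then $v$ is algebraic over $K$. Otherwise, express $b_1,\dots,b_\rho$ in a $\mathbb Z$-basis of the group they generate, regroup, and apply Rosenlicht's result. Some $e^{\lambda v}$ with $0\ne\lambda\in\Lambda$ is then algebraic over $K$. In both cases $y=g(v)$ is algebraic over $\mathbb C(v,e^{\lambda v})$ for some $\lambda\in\Lambda$, which contradicts (5).

**Step 3.** By (4),
$$G(v)=-\sum_{k\notin C}\mu_k\,g_k(v_k+\Delta u_k).$$
If the sum is empty, then $G=0$. Otherwise choose a basis $w_2,\dots,w_p$ of the span of $\{v_k:k\notin C\}$ among these germs, and put $w_1=v$. By Step 2, the $w_j$ are linearly independent. For $\Lambda$ large enough and $x,x'$ fixed, the left side lies in $\mathbb F(w_1)$, and the right side lies in the compositum of the other $\mathbb F(w_j)$. By Step 1, $G(v)$ is algebraic over $\mathbb C(y)=\mathbb C(g(v))$. ∎

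## C Proof of Lemma 5

**Step 1: $g$ and $G$ are polynomials in one function.** The ring $\mathcal R=\mathbb C[t,\,e^{\lambda t}:\lambda\in\Lambda]$ has unique factorization, and its units are the functions $ce^{\lambda t}$ with $c\ne0$. It contains $g$ and $G$. By Lüroth's theorem, the algebraic closure of $\mathbb C(g)$ in $\mathbb F(t)$ is some $\mathbb C(f)$. By Lemma 4, this field contains $G$.

Write $f=A/B$ with $A,B$ coprime in $\mathcal R$. Nonproportional linear forms in $A$ and $B$ are then coprime. Hence, if a rational function $Q$ has a pole at $c$ and $Q(f)\in\mathcal R$, then $A-cB$ is a unit (read $B$ when $c=\infty$).

If two different points $c$ arose in this way, the quotient of the two units would generate $\mathbb C(f)$, contradicting (5). So exactly one point arises, and a Möbius transformation of $f$ moves it to $\infty$. Then $f\in\mathcal R$, $g=P(f)$ and $G=Q(f)$, where $P$ and $Q$ are polynomials. Only $Q$ depends on $x,x'$. Put $d=\deg P\ge1$.

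**Step 2: $\Psi$ is constant on the outer exponents.** Let $\Pi\subset\mathbb C$ be the convex hull of $0$ and the exponents of $f$. For a polynomial of degree $j\geq1$ in $f$, the corresponding hull is $j\Pi$. Indeed, each nonzero vertex $\lambda$ of $\Pi$ gives an exponent $j\lambda$ of $f^j$ that no lower power has.

Thus $d\Pi$ is the hull for $g$, so $\Pi$ is two-dimensional and symmetric under conjugation. Every exponent of $G$ is an exponent of $g$, so $\deg Q\le d$. Choose $a\in\mathbb C$ such that $\deg(Q-aP)<d$. The exponents of $G-ag$ then lie in $(d-1)\Pi$.

If $\omega$ is an exponent of $g$ outside $(d-1)\Pi$, comparing the leading coefficients of the polynomials multiplying $e^{\omega t}$ gives $\Psi(\omega)=a$. By symmetry, $\Psi(\bar\omega)=a$ as well.

**Step 3: some outer exponent is oblique.** If $d=1$, any oblique exponent of $g$ will do. Let $d\ge2$. The ray from $0$ through an oblique exponent of $g$ leaves $\Pi$ at an oblique point, on an edge $E$ whose line avoids $0$. The edge $dE$ is disjoint from $(d-1)\Pi$, so $g$ and $f^d$ have the same exponents on it.

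If an endpoint $\lambda$ of $E$ is oblique, take $\omega=d\lambda$. Otherwise one endpoint is real and the other imaginary, and the whole relative interior of $E$ is oblique. Let $\lambda$ be an endpoint, and let $\lambda'$ be the nearest other exponent of $f$ on $E$. The number $\omega=(d-1)\lambda+\lambda'$ is a sum of $d$ exponents of $f$ in only one way, up to order. It is therefore an exponent of $f^d$. It lies in the relative interior of $dE$, so it is oblique.

In all cases, $\omega$ does not depend on $x,x'$. ∎

## D Proof of Lemma 6

Step 1 adapts an argument on sums of subvarieties of abelian varieties (see [16]).

Since $\omega/\bar\omega$ is not real, the germs $\omega u_k$ and $\bar\omega u_k$ are all distinct. Suppose the lemma fails, and take a shortest relation
$$\sum_{r=0}^sc_r\,e^{\Delta h_r}=0,$$
where the $h_r$ are among these germs. Necessarily $s\ge1$. Let $\eta_1,\dots,\eta_d$ be a $\mathbb Z$-basis of the group generated by the $h_r-h_0$, and let $\Gamma$ be its $\mathbb Q$-span. Write $h_r-h_0=\sum_an_{ra}\eta_a$. The integer vectors $n_r$ are distinct and span $\mathbb Q^d$, and $n_0=0$. For a finite-dimensional $\mathbb Q$-space $S$ of germs, put $\tau(S)=\operatorname{td}\mathbb C(e^h:h\in S)$.

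**Step 1: the relation makes $\tau(\Gamma)$ small.** Put $z_a=e^{\eta_a(x)}$, $z'_a=e^{\eta_a(x')}$ and $q_a=z_a/z'_a$. Let $K=\mathbb C(q)$ and $M=\mathbb C(z,z')$. The relation reads $\sum_rc_rq^{n_r}=0$. Differentiating it in $\Omega_{M/\mathbb C}$ gives
$$\sum_a\xi_a\Big(\frac{dz_a}{z_a}-\frac{dz'_a}{z'_a}\Big)=0,\qquad \xi_a=\sum_rc_r\,n_{ra}\,q^{n_r}\in K.$$
The fields $\mathbb C(z)$ and $\mathbb C(z')$ consist of functions of separate variables, so they are algebraically independent over $\mathbb C$. Hence $\sum_a\xi_a\,dz_a/z_a=0$ in $\Omega_{M/\mathbb C}$, and therefore in $\Omega_{M/K}$.

The $\xi_a$ are $\mathbb Q$-linearly independent. Indeed, $\sum_ab_a\xi_a=0$ is a relation $\sum_rc_r\langle b,n_r\rangle q^{n_r}=0$ without the term $r=0$. Minimality forces $\langle b,n_r\rangle=0$ for all $r$, so $b=0$.

By Rosenlicht's result, the $z_a$ are algebraic over $K$, and so are the $z'_a$. Thus $\operatorname{td}K=\operatorname{td}M=2\tau(\Gamma)$. The $q_a$ satisfy a nontrivial relation, so
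$$2\tau(\Gamma)\le d-1.\tag{6}$$
Let $\Gamma'\subset\Gamma$ be a subspace of dimension $d'$. The germs $e^{\Delta h}$ with $h\in\Gamma'$ generate a field of transcendence degree at most $2\tau(\Gamma')$. Passing from $\Gamma'$ to $\Gamma$ adds at most $d-d'$, so
$$2\tau(\Gamma)\le2\tau(\Gamma')+d-d'.\tag{7}$$

**Step 2: adding the conjugates.** Conjugation of Taylor coefficients preserves $\tau$. Take $\Gamma'=\Gamma\cap\bar\Gamma$ and $S=\Gamma+\bar\Gamma$, so that $\sigma:=\dim_{\mathbb Q}S=2d-d'$. Submodularity of transcendence degree, with (6) and (7), gives
$$2\tau(S)\le2\tau(\bar\Gamma)+2\big(\tau(\Gamma)-\tau(\Gamma')\big)\le\sigma-1.$$
Let $\kappa$ be the dimension of the complex span of $S$. Ax's theorem, applied to a $\mathbb Q$-basis of $S$, gives $\kappa+\tau(S)\ge\sigma+1$. Therefore
$$2\kappa\ge\sigma+3.\tag{8}$$

**Step 3: the $u_k$ are real.** Each $h_r$ is of one of two kinds, $\omega u_k$ or $\bar\omega u_k$. Let $V$ be the $\mathbb Q$-span of the differences $u_k-u_l$ arising from two of the $h_r$ of the same kind. Then $S$ contains $\omega V+\bar\omega V$. It is spanned by this space together with at most two more germs: one difference between the two kinds, and its conjugate.

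The germs in $V$ are real and $\omega/\bar\omega$ is not, so $\omega V\cap\bar\omega V=0$. Hence $\sigma=2\dim V+\epsilon$ with $0\le\epsilon\le2$. But $\omega V$ and $\bar\omega V$ have the same complex span, so $\kappa\le\dim V+\epsilon$. This gives $2\kappa\le\sigma+2$, contradicting (8). ∎
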